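# How Many Cooks Can a Predicate Afford? A Trichotomy for the Symmetry of Population Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the following question: *"How many processes can share every role while a population protocol computes a given predicate?"* Michail and Spirakis measured this by the *inherent symmetry* of a protocol: the least multiplicity of a present state, up to stability, under the most favourable parallel schedule. They showed that positive threshold predicates admit symmetry linear in the initial symmetry $N_{min}$, and that an $m$-state protocol for parity has symmetry below $2^{m-1}$. They asked for a characterization covering all semilinear predicates. We give one that is tight up to constant factors depending on the predicate, for worst-case inputs as $N_{min}\to\infty$. (i) If, for large $N_{min}$, the predicate depends only on which input symbols are present, then one protocol achieves symmetry $N_{min}/4-O(1)$. (ii) For every other semilinear predicate, majority included, the best symmetry achievable with $m$ states is either $\Theta(2^m)$ or $\Theta(2^{m/2})$, and a simple scaling property decides which. For parity, the least number of states that gives symmetry $2^L$ on all large populations is exactly $L+3$, for every $L\ge1$.

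**Keywords:** population protocol, symmetry, parallelism, state complexity, semilinear predicate, majority, parity

## 1 Introduction

*"Many hands make light work,"* says the proverb. For a distributed algorithm, it suggests that no duty should rest on only a few processes. This paper determines how far that advice can be followed in population protocols, and what it costs in memory.

Michail and Spirakis [13] made the question precise. They take the role of a node to be its state. An execution has *symmetry* at least $k$ if, until it stabilizes, every state that is present is held by at least $k$ nodes. A protocol must be correct under every fair scheduler. Its symmetry, however, is measured on the best schedule, which may perform a whole matching of interactions in one step.

Let $N_{min}$ be the symmetry of the initial configuration. It is shown in [13] that predicates $\sum a_iN_i\ge c$ with positive coefficients have symmetry $\Theta(N_{min})$, that majority can be computed with any constant symmetry, and that an $m$-state protocol for parity has symmetry less than $2^{m-1}$. The first open problem listed there is to characterize the symmetry of all semilinear predicates. That paper also leaves open whether parity admits every constant symmetry, and what changes if symmetry has to be maintained forever. We answer these three questions.

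### 1.1 Our Approach

For a protocol $\mathcal A$, let $\sigma(\mathcal A)$ be the supremum of the integers $k$ such that $\mathcal A$ has symmetry at least $k$ on all inputs with sufficiently large $N_{min}$. Let $\sigma_p(m)$ be the supremum of $\sigma(\mathcal A)$ over the protocols with at most $m$ states that stably compute $p$.

Write $s(x)$ for the least nonzero entry of an input vector $x$. Two properties of a predicate govern its symmetry.

- The predicate $p$ is *flat* if there is a threshold $N_0$ such that, among inputs with $s(x)\ge N_0$, the value $p(x)$ depends only on the support of $x$.
- A value $b\in\{0,1\}$ is *fragile* for $p$ if there are inputs $x$, with $s(x)$ arbitrarily large, such that $p(x)=b$ and $p(jx)\ne b$ for some positive integer $j$.

A flat predicate has no fragile value, so exactly one case of our main theorem applies to each semilinear predicate.

**Theorem 1.** *Let $p$ be a semilinear predicate.*

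1. *If $p$ is flat, then some protocol stably computes $p$ with symmetry at least $N_{min}/4-O(1)$.*
2. *If $p$ is not flat and has at most one fragile value, then $\sigma_p(m)=\Theta(2^m)$ as $m\to\infty$.*
3. *If both values are fragile, then $\sigma_p(m)=\Theta(2^{m/2})$ as $m\to\infty$.*

*The implied constants depend only on $p$.*

In particular, if the symmetry of a predicate can be made to tend to infinity with $N_{min}$, then it can be made linear. In all other cases, symmetry $k$ costs either $\log_2k+O(1)$ or $2\log_2k+O(1)$ states. The table compares some instances with the earlier bounds.

| Predicate | In [13] | Here |
|---|---|---|
| $\sum a_iN_i\ge c$, all $a_i\ge1$ | linear, with a slope that tends to $0$ as $c$ grows | slope $1/4$ for every $c$ |
| majority | symmetry $k$ with $\Theta(k)$ states; no upper bound | $\sigma_p(m)=\Theta(2^m)$ |
| parity | less than $2^{m-1}$ | $2^{m-3}\le\sigma_p(m)<2^{m-2}$ for $m\ge4$ |
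| $n\equiv1\pmod 3$ | not treated | $\sigma_p(m)=\Theta(2^{m/2})$ |

The impossibility proof of [13] doubles the input. This says nothing about majority, whose value does not change under scaling. We show instead that a highly symmetric execution cannot detect a small perturbation of a large input. We remove from the execution the part that is due to the perturbation, and prove that a multiple of the rest can still be executed.

The matching protocols store one indivisible unit of information as $k$ equal fragments. If two units are ever present and this matters for the output, the fragments can be merged to expose the fact. A single node does most of the work, but a crowd of decoys occupies every state that it visits.

Section 2 gives the definitions and two tools. Section 3 proves case 1, and shows that the slope $1/4$ cannot in general be raised above $1/3$. Section 4 proves cases 2 and 3, the bounds for parity, and the result on maintaining symmetry forever. Section 5 lists open problems. The appendices contain the deferred proofs.

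### 1.2 Further Related Work

Population protocols were introduced in [2], and they compute exactly the semilinear predicates [2, 4]. We know of no bounds on inherent symmetry beyond those of [13].

The closest classifications concern time. Chen, Cummings, Doty and Soloveichik [9] showed that computation without speed faults can only detect which inputs are present. Belleville, Doty and Soloveichik [7] proved that leaderless protocols need linear time to stabilize on any predicate that is not *eventually constant*. Flatness is their condition, imposed on each support separately. These arguments concern sequential executions that avoid interactions between rare states. They do not apply directly here, because one parallel step can empty two large classes at once, as happens for a tie in majority [13].

Several of our ingredients are known. Running a protocol together with an always-correct backup appears in [3, 1]. Splitting and merging powers of two is used in [8] to save states. Decompositions of the state equation are used for state lower bounds by Czerner, Esparza and Leroux [10]. Bankhamer et al. [6] refine that method under weak fairness, where they also exploit states held by at least two nodes. The last step of Lemma 5 is the continuous reachability argument of Fraca and Haddad [11], with scaling as in [5]. We include its proof.

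## 2 Preliminaries

We use the model of [13]. A protocol has a finite input alphabet $X$, a finite state set $Q$, an input function $I:X\to Q$, an output function $O:Q\to\{0,1\}$, and a deterministic transition function $\delta:Q^2\to Q^2$ on ordered pairs. There are no initial leaders or auxiliary nodes, and any two nodes may interact.

An *input* is a vector $x\in\mathbb N^X$ whose sum $|x|=n$ is at least $2$. A *configuration* is a vector $c\in\mathbb N^Q$. We write $e_a$ for a unit vector, $\operatorname{supp}c$ for the support of $c$, and $s(c)$ for its least nonzero entry. A *step* applies $\delta$ to the pairs of a nonempty matching. An infinite execution is *fair* if, whenever a configuration occurs infinitely often, so does each of its one-step successors.

A configuration is *$b$-stable* if all nodes output $b$ in every configuration reachable from it, itself included. A protocol *stably computes* $p$ if every fair execution on every input $x$ reaches a $p(x)$-stable configuration. Equivalently, every configuration reachable from $x$ can reach a $p(x)$-stable one. Steps can be serialized, so this is the same notion as for the usual sequential scheduler.

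The *symmetry of an execution* is the minimum of $s(c)$ over its configurations. Let $s(\mathcal A,c_0)$ be the largest symmetry of an execution leading from $c_0$ to a stable configuration. Put
$$s(\mathcal A,N)=\min\{s(\mathcal A,c_0): c_0\text{ initial},\ s(c_0)=N\},\qquad \sigma(\mathcal A)=\liminf_{N\to\infty}s(\mathcal A,N).$$
As in [13], a lower bound must therefore hold for all large $N$, and an upper bound for infinitely many $N$. The initial configuration of $x$ has symmetry at least $s(x)$. Equality holds when $I$ is injective, as it is in all our constructions.

A *linear set* has the form $u+\mathbb Nv_1+\dots+\mathbb Nv_h$, with a *base* $u\in\mathbb N^X$ and nonzero *periods* $v_i\in\mathbb N^X$. A *semilinear set* is a finite union of linear sets. The semilinear sets are exactly the Presburger-definable sets, that is, the Boolean combinations of congruences and of inequalities $\ell_i(x)\ge\theta_i$, where each $\ell_i$ is an integer linear form [12]. We fix such a formula for $p$, and an integer $R\ge2$ that is divisible by all its moduli and exceeds every $|\theta_i|$.

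Our first tool sharpens the production-tree argument of [13].

**Lemma 1.** *Consider a protocol with $m$ states, of which $m_b$ have output $b$. Let $c$ be $b$-stable with support $S$. If some configuration supported in $S$ is not $b$-stable, then*
$$s(c)<2^{m_b-|S|+1}\le2^{m_b}\le2^{m-1}.$$

*Proof.* Take a sequential execution that starts within $S$ and produces the output $1-b$. List the states outside $S$ in order of first appearance, as $q_1,\dots,q_r$, stopping at the first one with output $1-b$. Then $r\le m_b-|S|+1$ and $m_b\le m-1$.

Each $q_i$ is produced from two states of $S\cup\{q_1,\dots,q_{i-1}\}$. By induction, $q_i$ can be produced from at most $2^i$ nodes with states in $S$. If $s(c)\ge2^r$, then $c$ contains the nodes needed to produce $q_r$, contradicting its stability. ∎

The second tool lets us leave unwanted interactions unspecified. Let $K=\{g\in\mathbb N^X:|g|\le2\}$. A *partial protocol* has a partial transition function and assigns to each state a *content* in $K$. We require that $I(a)$ has content $e_a$ and that every defined transition preserves the total content. A configuration is *safe* if no configuration reachable from it contains an ordered pair of nodes on which $\delta$ is undefined.

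**Lemma 2.** *Let $p$ be semilinear. Suppose that, in a partial protocol, every safe configuration reachable from an input $x$ can reach a $p(x)$-stable configuration. Then the partial protocol extends to a protocol that stably computes $p$. The number of added states depends only on $p$, and safe stable configurations remain stable.*

The proof is in Appendix A.

## 3 Predicates of Linear Symmetry

We first show how a population can certify that it is large while keeping roughly a quarter of its nodes, or more, in every present state. We then apply this to each input symbol.

### 3.1 An Example: Certifying a Large Population

**Protocol** *Ladder.* Fix $L\ge3$. The states are $q_0,\dots,q_L$, and $q_{L+1}$ is another name for $q_L$. All $n\ge1$ nodes start in $q_0$. The rules are
$$(q_i,q_i)\to(q_{i+1},q_{i+2})\quad(0\le i<L),\qquad (q_0,q_2)\to(q_2,q_2).$$

**Proposition 1.** *If all nodes can reach $q_L$, then $n\ge2^{L-2}$. If $n\ge3\cdot2^L$, then they can do so with symmetry at least $(n-2^L)/4$.*

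*Proof.* Give $q_i$ the weight $(-2)^i$ modulo $2^L$. The first rule preserves the total weight. The second adds $3$ and consumes a $q_0$, so it is used $r\le n$ times. If all nodes reach $q_L$, then $n+3r$ is a positive multiple of $2^L$. Hence $4n\ge2^L$.

Now let $n\ge3\cdot2^L$. Choose $0\le r<2^L$ such that $2^L$ divides $n+3r$. Then $n-r$ is even. In the first step, the scheduler matches $\lfloor n/3\rfloor$ pairs, which leaves at least $\lfloor n/3\rfloor$ nodes in each of $q_0,q_1,q_2$. In the second step, it matches $r$ of the $q_0$s with $q_2$s and pairs up the other $q_0$s. There are now $y_1=(n-r)/2$ nodes in $q_1$, the rest are in $q_2$, and the total weight is $0$ modulo $2^L$.

Suppose that $y_i$ nodes are in $q_i$ and the rest in $q_{i+1}$, where $1\le i<L$. The weight is divisible by $2^{i+1}$, so $y_i$ is even. Pairing up the $q_i$s leaves $y_{i+1}=n-y_i/2$ nodes in $q_{i+1}$ and the rest in $q_{i+2}$.

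The map $y\mapsto n-y/2$ sends the interval $[(n-r)/2,(3n+r)/4]$ into itself. So both multiplicities always remain at least $(n-r)/4$. After the step for $i=L-1$, all nodes are in $q_L$. ∎

### 3.2 All Flat Predicates

**Theorem 2.** *Let $p$ be a flat semilinear predicate with threshold $N_0\ge2$. Some protocol $\mathcal A$ stably computes $p$ with $s(\mathcal A,N)\ge N/4-2N_0$ for all $N\ge24N_0$.*

*Proof.* Choose $L$ with $4N_0\le2^L<8N_0$. We define a partial protocol in which the nodes with input $a$ run their own copy of *Ladder* and always have content $e_a$.

There are *final* states $(a,F)$ for $a\in F\subseteq X$, and the state $q_L$ of the copy for $a$ is identified with $(a,\{a\})$. The output of $(a,F)$ is the value of $p$ on inputs with support $F$ and $s(x)\ge N_0$. Other outputs are arbitrary. We add the rules
$$((a,F),(a',F'))\to((a,F\cup F'),(a',F')).$$
All remaining pairs are undefined.

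For correctness, take a safe configuration reachable from $x$. A non-final state cannot coexist with a different state, since one of the two orders of that pair is undefined. If all nodes share a non-final state, apply the first rule of *Ladder* once. The result is safe, and the two nodes that interacted are now final or in different states, so all nodes are final.

We can thus reach a configuration of final states. Proposition 1 then gives $s(x)\ge N_0$. The added rules lead to the configuration in which every node holds $F=\operatorname{supp}x$, and this is $p(x)$-stable. So Lemma 2 applies.

For symmetry, let $s(x)=N\ge24N_0$. Run the schedule of Proposition 1 for one symbol after another. Its symmetry is at least $N/4-2N_0$.

Next, pass the set held by the $a'$-nodes to the $a$-nodes as follows. Update $\lfloor N/2\rfloor$ of the $a$-nodes in one step. Continue one node at a time until $\lfloor N/2\rfloor$ are left, and update these in one step. Every multiplicity stays at least $\lfloor N/2\rfloor$. Repeating this for pairs of distinct symbols leads to the stable configuration. ∎

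The flat predicates include all Boolean combinations of positive thresholds. They also include predicates such as "$N_a=1$ and $N_b$ is odd".

### 3.3 A Limit on the Slope

The slope in Theorem 2 is within a factor $4/3$ of the best one that holds for all flat semilinear predicates.

**Proposition 2.** *There is a constant $\theta$ such that every protocol for the predicate $n\ge\theta$, over one input symbol, has symmetry at most $n/3$ for all sufficiently large $n$.*

The proof is in Appendix B.

## 4 Predicates of Bounded Symmetry

We begin with protocols, first for parity and then for all semilinear predicates. The matching impossibility results follow. In Sections 4.1 and 4.2, we put $k=2^L$ with $L\ge1$.

### 4.1 An Example: Parity

We say that $k$ disjoint groups with the same configuration run *in lockstep* if they perform the same interactions in the same steps. Every state present in such groups has multiplicity at least $k$. The groups can therefore serve as decoys for an arbitrary execution on the other nodes.

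**Lemma 3.** *Let $\alpha$ be an execution from $c$ to $c'$, where $s(c)\ge k$ and $s(c')\ge k$. Suppose that some execution from $y$ to $y'$ passes through a configuration containing every state that occurs in $\alpha$. Then $c+ky$ can reach $c'+ky'$ with symmetry at least $k$.*

*Proof.* Run the $k$ copies of $y$ in lockstep up to that configuration. Let them wait while $\alpha$ is executed on the other nodes. Then finish their execution in lockstep. ∎

**Protocol** *Fragmented-Parity.* The states are $\bar0,0,1,2,4,\dots,k$. All nodes start in $k$. State $\bar0$ has output $0$, and all other states have output $1$. The effective transitions are the following, where $w$ ranges over powers of two:
$$\begin{aligned}
(k,k)&\to(\bar0,\bar0),\\
(w,w)&\to(2w,0)&&(1\le w<k),\\
(2w,0)&\to(w,w)&&(1\le w<k),\\
(w,\bar0)&\to(w,0)&&(1\le w\le k),\\
(\bar0,0)&\to(\bar0,\bar0).
\end{aligned}$$

**Proposition 3.** *Fragmented-Parity has $L+3$ states, stably computes parity, and has $\sigma\ge2^L$.*

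*Proof.* Regard each state as a weight, with $\bar0$ of weight zero. The total weight is always $nk$ modulo $2k$. From any reachable configuration, apply the first two rules until all positive weights are distinct. The total is then below $2k$, so it is $k$ for odd $n$ and $0$ for even $n$.

If $n$ is odd, the fourth rule removes all $\bar0$s. The result is $1$-stable, since the total weight is too small for the first rule. If $n$ is even, the interaction that removed the last positive weights produced a $\bar0$, and nothing could remove it afterwards. The last rule then converts every node to $\bar0$. This proves correctness.

For even $n$, one perfect matching reaches stability with symmetry $n$. For odd $n$, observe that every state can be produced from initial nodes. Hence there is an even number $y$ such that $y$ initial nodes can reach a configuration containing all states. By correctness, they can continue from there until all are in $\bar0$.

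Let $n\ge ky+2k$, and set aside $k$ groups of $y$ nodes. The number of other nodes is odd and at least $2k$. These nodes can reach one $k$ and otherwise only $0$s, and then, by splitting, $k$ nodes in state $1$ and at least $k$ nodes in state $0$.

By Lemma 3, this can be done with symmetry $k$, ending with all groups in $\bar0$. Finally, give each group one node in state $1$, and let these convert the $\bar0$s to $0$s in lockstep. The result is $1$-stable. ∎

### 4.2 A Protocol for Every Semilinear Predicate

**Theorem 3.** *Let $p$ be semilinear. Put $\kappa=2$ if both values are fragile, and $\kappa=1$ otherwise. For every $L\ge1$, some protocol with $\kappa L+O(1)$ states stably computes $p$ and has $\sigma\ge2^L$. The $O(1)$ term depends only on $p$.*

The protocol tries to write its input as the base of a linear set plus periods. Each use of the base leaves behind coins of total weight $k$. We first define it as a partial protocol.

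**Pieces.** Choose $N_0\ge2$ such that, if $p(x)$ is not fragile and $s(x)\ge N_0$, then $p(jx)=p(x)$ for all $j\ge1$. Call two vectors *similar* if they have the same support, are congruent modulo $R$, and, for each $i$, their values under $\ell_i$ are equal, both at least $R$, or both at most $-R$.

Similarity has finitely many classes. Each class is Presburger-definable, and $p$ is constant on it. So the set of inputs with $s(x)\ge N_0$ is a finite union of linear sets, each contained in one class. We call these linear sets *pieces*.

All vectors of a piece $\Lambda=u+\sum_i\mathbb Nv_i$ have the same nonempty support and the same value $p(\Lambda)$. If $p(\Lambda)$ is not fragile, then
$$p\Big(ju+\sum_i n_iv_i\Big)=p(\Lambda)\qquad\text{for all integers }j\ge1,\ n_i\ge0.\tag{1}$$
Indeed, this vector is the sum of $(j-1)u$ and a vector similar to $u$. It is therefore similar to $ju$, and $p(ju)=p(u)$.

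**States.** Let $W$ be the set of fragile values, or $W=\{2\}$ if there are none. Thus $|W|=\kappa$. The *colours* are the elements of $\{0,1\}\cup W$. Let $B$ bound the entries of $u$ and of every $u+v_i$, over all pieces. There are four kinds of states.

- *Raw* states $a\in X$, of content $e_a$. These are the initial states.
- *Filed* states $[\Lambda,g]$, of content $g\in K$ and colour $p(\Lambda)$.
- *Coins* $\langle w,b\rangle$, of content $0$, weight $w$ and colour $b$. The weights $0$ and $1$ exist in every colour. The weights $2,4,\dots,k$ exist only for $b\in W$.
- *Workers* $(\Lambda,g,d,f)$, of content $g\in K$, with a *balance* $d\in\{0,\dots,B\}^X$ and a *flag* $f\in\{0,1\}$. A worker also has a pointer, described below.

States other than workers are *passive*. States of colour $1$ have output $1$, and all others have output $0$.

**Moves.** A worker can make the following moves with a passive partner, provided that all the states named exist. Here $u$ and the $v_i$ belong to $\Lambda$. The symbol $*$ denotes an arbitrary passive partner, which is left unchanged.

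$$\begin{array}{lrcl}
\text{M1}&(\Lambda,g,d,f),\ a&\rightleftarrows&(\Lambda,g,d+e_a,f),\ [\Lambda,e_a]\\
\text{M2}&(\Lambda,g,d,f),\ [\Lambda,g'+e_a]&\rightleftarrows&(\Lambda,g+e_a,d,f),\ [\Lambda,g']\\
\text{M3}&(\Lambda,g,d,f),\ [\Lambda,0]&\rightleftarrows&(\Lambda,g,d,f),\ \langle0,b\rangle\\
\text{M4}&(\Lambda,g,d,f),\ \langle1,b\rangle&\rightleftarrows&(\Lambda,g,d,f),\ \langle1,b'\rangle\\
\text{M5}&(\Lambda,g,d,0),\ \langle0,b\rangle&\rightleftarrows&(\Lambda,g,d,1),\ \langle k,b\rangle\\
\text{M6}&(\Lambda,e_a,e_a,0),\ *&\rightleftarrows&(\Lambda',e_a,e_a,0),\ *\\
\text{M7}&(\Lambda,e_a,e_a,0),\ *&\to&a,\ *\\
\text{M8}&(\Lambda,g,d+v_i,f),\ *&\to&(\Lambda,g,d,f),\ *\\
\text{M9}&(\Lambda,g,d+u,1),\ *&\to&(\Lambda,g,d,0),\ *\\
\text{M10}&(\Lambda,g,0,0),\ \langle1,b\rangle&\to&[\Lambda,g],\ \langle1,b\rangle
\end{array}$$

We say that M8 *writes off* a period, M9 *writes off* the base, and M10 *retires* the worker.

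Number the directed instances of these moves $1,\dots,r$, keeping $*$ as a wildcard. Only the weights $0$, $1$ and $k$ are mentioned, so $r$ does not depend on $L$. The *pointer* of a worker lies in $\{0,\dots,r\}$. It lets the scheduler choose among the moves although $\delta$ is deterministic.

**Transitions.**

- **T1.** In a pair (passive, worker), the pointer increases by one modulo $r+1$.
- **T2.** In a pair (worker with pointer $t\ge1$, passive), move $t$ is made if it applies. Otherwise nothing changes. A node that remains a worker keeps its pointer.
- **T3.** In a pair (raw $a$, passive), the first node is *hired*. It becomes $(\Lambda_0,e_a,e_a,0)$ with pointer $0$, where $\Lambda_0$ is a fixed piece.
- **T4.** For $b\in W$ and $1\le w<k$, coins merge and split:
$$(\langle w,b\rangle,\langle w,b\rangle)\rightleftarrows(\langle2w,b\rangle,\langle0,b\rangle).$$
- **T5.** Any other pair of non-raw passive states is left unchanged, provided that they have the same colour, are not filed under different pieces, and are not both coins of weight $k$.

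All remaining pairs are undefined. These include two workers, and a worker with pointer $0$ as the first member of a pair. Every transition preserves the total content. There are $\kappa L$ coin states of weight at least $2$, and the number of other states is independent of $L$.

The next lemma supplies the decoys. Fix a piece $\Lambda$ with support $F$. Let $U$ consist of the raw states in $F$, all coins, the filed states and workers of $\Lambda$ whose vectors are supported in $F$, and the workers $(\Lambda_0,e_a,e_a,0)$ with $a\in F$. All pointer values are included.

**Lemma 4.** *Some input $z$ supported in $F$ can reach a configuration containing every state of $U$, and then return to its initial configuration.*

*Proof.* Keep one raw node as a spare partner. With it, we can hire workers and set pointers freely. Then T1, T3, T4 and M1–M6 can all be undone, with M7 undoing T3. So it suffices to produce each state of $U$ by these operations, using separate nodes for each state.

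By T3 and M6, we obtain as many fresh workers of $\Lambda$ as we wish. They produce $[\Lambda,e_a]$ by M1, then $[\Lambda,0]$ by M2, then $\langle0,b\rangle$ by M3, and $\langle k,b\rangle$ by M5. Splitting and M4 give all other coins.

With enough such partners, another worker can change its balance one unit at a time, in either direction, by M1. It can likewise set its content by M2, and its flag by M5. This gives all workers of $\Lambda$ in $U$. Unloading a worker's content onto $[\Lambda,0]$ gives all filed states in $U$. The workers $(\Lambda_0,e_a,e_a,0)$ come from T3 and T1. ∎

*Proof of Theorem 3.* We first prove correctness. For each piece $\Lambda$, let $j_\Lambda$ and $n_{\Lambda,i}$ count the write-offs so far of its base and of its $i$th period. Inspection of the transitions gives two invariants:
$$\sum_{\text{nodes filed under }\Lambda}g\ +\sum_{\text{workers of }\Lambda}(g-d)\ =\ j_\Lambda u+\sum_i n_{\Lambda,i}v_i,\tag{2}$$
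$$\text{total weight of the coins}\ =\ k\Big(\sum_\Lambda j_\Lambda+\sum_{\text{workers}}f\Big).\tag{3}$$

Take a safe configuration reachable from $x$. It has no worker: a second worker would give an undefined pair, and a passive node could turn the pointer to $0$. It has no raw node, since such a node could be hired. The total content is $x\ne0$, so some node is filed. By safety, all filed nodes belong to one piece $\Lambda$, and all nodes have colour $p(\Lambda)$.

For any other piece $\Lambda'$, the left side of (2) is zero, and so $j_{\Lambda'}=0$. Writing $j=j_\Lambda$, we obtain
$$x=ju+\sum_i n_{\Lambda,i}v_i,$$
and the coins have total weight $jk$.

We claim that $j\ge1$. Serialize the execution, and consider the first interaction after which there are no raw nodes or workers. It must be a retirement, so a coin of weight $1$ was present after it. No raw node or worker can appear later, so the total weight does not change again. This proves the claim.

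If $p(\Lambda)$ is not fragile, then (1) gives $p(x)=p(\Lambda)$. If it is fragile, the coins have a colour in $W$. Merge them until no positive weight below $k$ is repeated. These weights sum to less than $k$, so exactly $j$ coins have weight $k$. Safety forces $j=1$. Thus $x\in\Lambda$, and again $p(x)=p(\Lambda)$.

So all nodes output $p(x)$ in every safe configuration reachable from $x$. Successors of safe configurations are safe, so all these configurations are $p(x)$-stable. Lemma 2 now gives a correct protocol with $\kappa L+O(1)$ states.

For symmetry, let $s(x)$ be sufficiently large. Write $x=u+\sum_i n_iv_i$ in a piece $\Lambda$ with support $F$. Take $z$ from Lemma 4, and let $M$ be its largest entry. Put
$$H=\{i:n_i\ge kM\},\qquad y=M\sum_{i\in H}v_i,\qquad x'=x-ky.$$
Every $a\in F$ lies in the support of some $v_i$ with $i\in H$, as otherwise $x_a$ would be bounded. Hence $y\ge z$. Moreover, $x'\in\Lambda$, and $s(x')\ge3k$ because $y$ is bounded independently of $x$.

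Fix $a\in F$, and consider the following execution $\alpha$ on $x'$. It uses a single worker, whose pointer is set by T1 before each move.

1. Hire a node with input $a$ and switch it to $\Lambda$. File nodes by M1 until its balance is $u$.
2. For each copy of a period $v_i$ in $x'-u$, file nodes of total content $v_i$ and write the period off. All other nodes are now filed.
3. By M2, move the contents of $k$ nodes $[\Lambda,e_a]$ onto $k$ other such nodes. By M3, turn the emptied nodes into coins $\langle0,b\rangle$, for some $b\in W$.
4. Apply M5 to one coin, and split until all $k$ coins have weight $1$. Give them colour $p(\Lambda)$ by M4.
5. Write off the base and retire.

All states of $\alpha$ lie in $U$. Its last configuration $c'$ has $k$ coins $\langle1,p(\Lambda)\rangle$, $k$ nodes $[\Lambda,2e_a]$, $x'_a-2k$ nodes $[\Lambda,e_a]$, and $x'_{a'}$ nodes $[\Lambda,e_{a'}]$ for each other $a'\in F$. So $s(c')\ge k$. By Lemmas 3 and 4, the input $x$ reaches $c'+ky$ with symmetry at least $k$.

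Now give one of the $k$ coins to each of the $k$ raw groups $y$, and run these groups in lockstep. The vector $y$ is a sum of periods. Each group hires a node belonging to the first period, files and writes off its periods one at a time, and retires its worker using its coin. The nodes outside the groups keep their multiplicities of at least $k$.

At the end, all nodes have colour $p(\Lambda)$. They are all filed under $\Lambda$, except for $k$ coins of weight $1$. Only T4 and T5 can apply from now on, and two coins of weight $k$ can never arise. The configuration is therefore safe and stable. ∎

### 4.3 Matching Impossibility Results

The main step is to show that a highly symmetric execution on $jx+u$ cannot depend on the perturbation $u$. We use Schinzel's inequality [14]: a real square matrix with columns $a_1,\dots,a_h$ has determinant at most $\prod_i\|a_i\|$ in absolute value. Here $\|a\|$ is the larger of the sum of the positive entries of $a$ and the absolute value of the sum of its negative entries.

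**Lemma 5.** *Let $\mathcal A$ have $m$ states and stably compute $p$. Let $x$ be an input, and let $u\in\mathbb N^X$ be nonzero with $\operatorname{supp}u\subseteq\operatorname{supp}x$. Put $D=|x|\,|u|\,2^{m-1}$. If $\mathcal A$ has symmetry greater than $D$ on $jx+u$ for some integer $j>D$, then $p(Mx)=p(jx+u)$ for some positive integer $M$.*

*Proof.* Let $b=p(jx+u)$. Take an execution on $jx+u$, of symmetry greater than $D$, that ends in a $b$-stable configuration $c$. Let $S=\operatorname{supp}c$, and let $V$ be the set of states occurring in the execution. By Lemma 1, every configuration supported in $S$ is $b$-stable. We shall reach such a configuration from a multiple of $x$.

Let $\hat x,\hat u\in\mathbb N^Q$ be the images of $x,u$ under the input function. For a transition $t$, let $t^-,t^+\in\mathbb N^Q$ count its two reactants and its two products, and put $\Delta_t=t^+-t^-$. If the execution uses $t$ exactly $y_t$ times, then $(j,y,c)$ belongs to the polyhedron
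$$P=\Big\{(\lambda,r,z)\ge0:\ \hat u+\lambda\hat x+\sum_t r_t\Delta_t-z=0\Big\}.$$

*Step 1: the vertices are small.* We claim that every vertex of $P$ satisfies, for all $q\in Q$,
$$\lambda\le D,\qquad z_q\le D,\qquad\sum_t r_t\,t^+(q)\le D,\qquad\sum_t r_t\,t^-(q)\le D.\tag{4}$$

At a vertex, the columns of the nonzero variables are linearly independent. At most $m-1$ of them are columns $\Delta_t$, since these have sum zero. Restrict the independent columns to a set $J$ of rows on which they form a nonsingular integer matrix $E$. The vector $\zeta$ of nonzero variables satisfies $E\zeta=-\hat u_J$. For any row vector $\phi$, we therefore have
$$|\phi\zeta|\le|\det E|\,|\phi\zeta|=\left|\det\begin{pmatrix}E&\hat u_J\\ \phi&0\end{pmatrix}\right|.$$
In the matrix $(E\ \ \hat u_J)$, the quantity $\|\cdot\|$ is at most $|x|$ for the column of $\lambda$, at most $2$ for a transition, at most $1$ for the column of a $z_q$, and at most $|u|$ for the last column. If $\phi$ selects one variable, expansion along the last row and Schinzel's inequality give the bound $D$.

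For the third bound, let $\phi$ have the entries $t^+(q)$ in the transition columns and zero elsewhere. If $q\in J$, subtract the last row from row $q$, whose transition entries become $-t^-(q)$. Whether or not $q\in J$, each transition column now has positive entries summing to at most $|t^+|=2$, and negative entries of absolute sum at most $|t^-|=2$. The other columns are unchanged. So the determinant is again at most $D$ in absolute value.

The fourth bound follows in the same way, with the entries $-t^-(q)$ in $\phi$. This proves (4).

*Step 2: removing the perturbation.* The polyhedron $P$ is rational and contains no line. So we can write
$$(j,y,c)=(\lambda,r,z)+(\lambda',y',z'),$$
where both terms are rational and nonnegative, the first is a convex combination of vertices, and the second lies in the recession cone:
$$\lambda'\hat x+\sum_t y'_t\Delta_t=z'.$$
The first term satisfies (4). Since $j>D$ and $s(c)>D$, we get $\lambda'>0$ and $\operatorname{supp}z'=S$.

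Call $t$ *surviving* if $y'_t>0$. A surviving transition is used in the execution, so all its states lie in $V$.

Let $q\in V\setminus\operatorname{supp}\hat x$. This state is absent initially, because $\operatorname{supp}u\subseteq\operatorname{supp}x$. The step in which it first appears produces more than $D$ copies of it. If none of the transitions producing $q$ in that step survived, each of them would have $r_t=y_t$, contrary to the third bound in (4). Hence:

> (F) Each $q\in V\setminus\operatorname{supp}\hat x$ is a product of a surviving transition whose reactants first appear before $q$ does.

Similarly, the step after the last appearance of a state $q\in V\setminus S$ consumes more than $D$ copies of it. The fourth bound in (4) gives:

> (B) Each $q\in V\setminus S$ is a reactant of a surviving transition whose products are present after the last appearance of $q$.

*Step 3: executing what remains.* Allow a transition to be fired by a rational amount $\varepsilon>0$. This takes a vector $v\ge\varepsilon t^-$ to $v+\varepsilon\Delta_t$.

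Start at $\lambda'\hat x$, and fire the transitions given by (F), in the order of first appearance of their states $q$. Use amounts so small that no positive entry becomes zero. We reach a vector $v$ with support $V$. Likewise, start at $z'$ and fire the transitions given by (B) backwards, in decreasing order of last appearance. This gives a vector $v'$ with support $V$ from which $z'$ can be reached.

We choose all these amounts small enough that each $t$ is used by at most $y'_t$ in total. The unused amounts $y''_t\ge0$ then satisfy $v+\sum_t y''_t\Delta_t=v'$.

On the segment from $v$ to $v'$, all entries in $V$ are at least some $\eta>0$. Divide $y''$ into $h$ equal portions, where $2|y''|/h\le\eta$. Each portion consumes at most $\eta$ of any state, and starts and ends on the segment. So the portions can be fired one after another.

We have obtained a finite sequence of rational firings from $\lambda'\hat x$ to $z'$. Multiply it by a common denominator of $\lambda'$ and all the amounts. This gives an execution of $\mathcal A$ from some input $Mx$ to a configuration with support $S$. That configuration is $b$-stable, so $p(Mx)=b$. ∎

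We next show that every predicate that is not flat is sensitive to some perturbation.

**Lemma 6.** *Let $p$ be semilinear and not flat. There are an input $x$, a nonzero $u\in\mathbb N^X$ with $\operatorname{supp}u\subseteq\operatorname{supp}x$, and a value $b$, such that $p(jx+u)=b$ for all large $j$, while $p(Mx)\ne b$ for all $M\ge1$.*

*Proof.* There is a support $F$ on which $p$ takes both values on inputs with arbitrarily large $s(\cdot)$. Call an input *round* if it has support $F$ and all its entries are divisible by $R$. On round inputs, $p$ depends only on the signs of the forms $\ell_i$. In particular, $p(Mx)=p(x)$ for round $x$.

Suppose first that all round inputs have the same value $1-b$. The inputs with support $F$ and value $b$ form a semilinear set. On one of its linear sets $u+\sum_i\mathbb Nv_i$, the function $s$ is unbounded, so $\sum_iv_i$ has support $F$. Then $x=R\sum_iv_i$ is round, and $x,u$ are as required.

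Otherwise, take round inputs $x_0,x_1$ with different values. For rational $\tau\in[0,1]$, let $\psi(\tau)$ be the value of $p$ on the round multiples of $(1-\tau)x_0+\tau x_1$. The signs of the $\ell_i$ along this segment change at only finitely many points, all rational.

Since $\psi(0)\ne\psi(1)$, there are a rational $\tau_0$ and an open subinterval of $[0,1]$ with endpoint $\tau_0$ on which $\psi$ has a constant value $b\ne\psi(\tau_0)$. Let $x$ be a round multiple of the point at $\tau_0$. Let $u$ be whichever of $x_0,x_1$ lies on the side of that interval. For large $j$, the input $jx+u$ is a round multiple of a point of the interval, so it has value $b$. ∎

**Theorem 4.** *Let $\mathcal A$ have $m$ states and stably compute $p$.*

1. *If $p$ is not flat, then $\sigma(\mathcal A)\le C_p2^m$, where $C_p$ depends only on $p$. For majority, $N_a>N_b$, one can take $C_p=1$.*
2. *If both values are fragile, then $\sigma(\mathcal A)<2^{\lfloor m/2\rfloor}$.*
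3. *If $p$ is parity, then $\sigma(\mathcal A)<2^{m-2}$.*

*Proof.* For part 1, take $x,u$ from Lemma 6. By Lemma 5, the symmetry on $jx+u$ is at most $|x||u|2^{m-1}$ for all large $j$, while $s(jx+u)\ge j$. For majority, use $x=(1,1)$ and $u=(1,0)$.

For part 2, choose $b$ with $m_b\le\lfloor m/2\rfloor$. Take an input $x$, with $s(x)$ as large as desired, such that $p(x)=b\ne p(jx)$ for some $j$. Let $c$ be any stable configuration reachable from $x$. Then $jc$ is reachable from $jx$, so it is not $b$-stable. Lemma 1 gives $s(c)<2^{m_b}$.

For part 3, let $n\ge2^{m-1}$ be odd, and let $c$ be a reachable stable configuration with support $S$. The configuration $2c$ is not $1$-stable, so Lemma 1 gives $s(c)<2^{m-|S|}$. If $|S|=1$, this says that $n<2^{m-1}$, which is false. Hence $|S|\ge2$ and $s(c)<2^{m-2}$. ∎

*Proof of Theorem 1.* Case 1 is Theorem 2. Theorem 3 gives $\sigma_p(m)\ge2^{\lfloor(m-C)/\kappa\rfloor}$ for large $m$, where $C$ depends only on $p$. Parts 1 and 2 of Theorem 4 give the matching upper bounds in cases 2 and 3. ∎

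Proposition 3 and part 3 of Theorem 4 give an exact result.

**Corollary 1.** *For every $L\ge1$, the least number of states of a protocol that stably computes parity with $\sigma\ge2^L$ is $L+3$.*

### 4.4 Symmetry Beyond Stability

Fragile values also determine what happens if symmetry must be kept after stabilization.

**Proposition 4.** *Let $p$ be semilinear, and measure symmetry over entire infinite fair executions. If $p$ has no fragile value, then Theorem 1 still holds for $p$. If $p$ has a fragile value, then every protocol for $p$ has $\sigma\le2$.*

The proof is in Appendix C. Thus majority can keep any constant symmetry forever, whereas parity cannot keep symmetry $3$.

## 5 Further Research

Theorem 1 determines the symmetry of every semilinear predicate up to constant factors. Some of these constants remain open. The best slope that holds for all flat semilinear predicates lies between $1/4$ and $1/3$. For parity, we know $\sigma_p(m)$ only within a factor of two.

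Our protocols are designed for a cooperative scheduler, and we make no claim about their symmetry under a random one. The upper bounds apply to every scheduler. It would be interesting to know which flat predicates retain high *observed* symmetry, in the sense of [13], under random matchings.

## Appendix A. Proof of Lemma 2

Over the input alphabet $K$, the predicate "the sum of the inputs satisfies the formula for $p$" is semilinear. Let $\mathcal B$ be a protocol that stably computes it [2], and add a disjoint copy of its states to the partial protocol.

Two nodes of $\mathcal B$ interact as in $\mathcal B$. In every other pair on which $\delta$ is not yet defined, each participant outside $\mathcal B$ enters $\mathcal B$ with its content as input. A participant already in $\mathcal B$ is unchanged. None of these new transitions can occur from a safe configuration, so safe stable configurations remain stable.

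Let $c$ be reachable from $x$. If $c$ contains a node of $\mathcal B$, that node can bring all others into $\mathcal B$. Content is conserved, so the inputs with which the nodes entered sum to $x$. Regard each node as having been idle in $\mathcal B$ until it entered. The resulting configuration is then reachable in $\mathcal B$ from these inputs, so it can reach a $p(x)$-stable configuration.

If $c$ has no node of $\mathcal B$, then it is reachable in the partial protocol. If it is unsafe, it can reach the previous case. If it is safe, the hypothesis applies. ∎

## Appendix B. Proof of Proposition 2

The grid $\{-1,0,1\}^2$ has finitely many subsets. So there is a positive integer $D$ such that, whenever the origin lies in the convex hull of a subset, it is the average of $D$ points of that subset, with repetitions allowed. Put $\theta=2D+1$.

Suppose that an $m$-state protocol for $n\ge\theta$ reaches stability with symmetry greater than $n/3$, for some $n\ge\max\{\theta,3\cdot2^{m-1}\}$. Each configuration of this execution has one or two states. In each configuration separately, label a single state $0$, or label the two states $+1$ and $-1$. The average label of a node then lies in $(-1/3,1/3)$.

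Fix a step. Assign to each interacting pair, and to each idle node, the point $(\xi,\eta)$ formed by its average labels before and after the step. These points lie in the grid. Their average, weighted by numbers of nodes, lies in $(-1/3,1/3)^2$.

We claim that their convex hull contains the origin. Otherwise some form $\alpha\xi+\beta\eta$ is positive on all of them. After a small perturbation and a symmetry of the square, we may assume that $\alpha>\beta>0$. The points then lie among $(1,1)$, $(1,0)$, $(1,-1)$ and $(0,1)$. All four satisfy $2\xi+\eta\ge1$, which their average does not. This proves the claim.

Choose $D$ of the points with average zero. For each, take a corresponding interacting pair, or two copies of a corresponding idle node. This reproduces the step on $2D$ nodes, with the nodes divided equally among the present states both before and after it. If no interacting pair is chosen, the step is simply omitted.

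Doing this for every step gives an execution on $2D$ nodes. It ends with the same support as the original stable configuration. By Lemma 1, its last configuration is $1$-stable. This contradicts $2D<\theta$. ∎

## Appendix C. Proof of Proposition 4

Suppose that $p$ has no fragile value. The schedule of Theorem 2 ends in a configuration in which no interaction changes any state. So does the schedule of Theorem 3, because now $W=\{2\}$ and coins of colour $p(\Lambda)$ do not merge. The symmetry of these schedules is therefore kept forever. The upper bounds remain valid, since measuring over a longer execution cannot increase symmetry.

Now suppose that $p(jx)\ne p(x)$ for some $j$. Take any fair execution on $x$, and a configuration $c$ that occurs infinitely often in it. All states of $c$ have output $p(x)$. The configuration $jc$ is reachable from $jx$, so it can produce the other output. Hence some transition has both reactants in $\operatorname{supp}c$ and a product outside it.

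If $s(c)=1$, the execution already has symmetry $1$. Otherwise this transition can be applied once to $c$, creating a state of multiplicity at most $2$. By fairness, the resulting configuration occurs in the execution. If $p$ has a fragile value, such inputs $x$ exist with $s(x)$ arbitrarily large, and so $\sigma\le2$. ∎
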